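# The Least Dimension of the Set of Cluster Points of a Fast Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

## Introduction.

General convergence theorems, such as those of Meyer and Polak [1] and Zangwill [2], conclude that every cluster point of the sequence produced by an algorithm is desirable. Meyer and Polak showed how truncation removes the need to extract cluster points inside an iteration, and they proposed algorithms with memory as a subject for further study. One extraction remains, at the outermost level. The theory does not say how large the set of cluster points can be, or how small the designer of an algorithm can make it.

Under a Łojasiewicz inequality, standard descent methods have at most one cluster point (see [3], [4]). Without such an assumption, there are examples in which particular methods have several, or a continuum (see [3], [5], [6], [7]). A separate literature studies how fast the gradient can be made small, both in high dimension (see [8], [9], [10]) and in fixed dimension (see [11]–[14]). We know of no earlier result which determines the dimension of the set of cluster points in terms of this speed.

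In this paper we obtain such a result. We consider functions on $R^n$ whose derivative of order $p-1$ is Lipschitz continuous, $p\ge2$, and whose initial level set is bounded, all bounds being known. We admit every algorithm which reduces the gradient to $O(k^{-r})$ in $k$ evaluations, with no limit on memory or arithmetic. Suppose that

$$\frac{p}{n-1}<r\le\frac{p-1}{p}.$$

Then the least dimension of the set of cluster points that an algorithm can guarantee is exactly as follows.

| | Deterministic algorithms | Randomized algorithms |
|---|---|---|
| Hausdorff dimension | $n$ | $n-p/r$ |
| Topological dimension | $\lceil n-p/r\rceil-1$ | $\lceil n-p/r\rceil-1$ |

For example, let $p=2$ and $n\ge6$, and let $r=1/2$, the rate of steepest descent. For **every** deterministic algorithm with this rate there is a $C^2$ function on which the cluster points occupy 99 percent of the volume of the unit ball, although all stationary points of the function are global minimizers. Randomization lowers the Hausdorff dimension to $n-4$ and no further. The topological dimension can be lowered to $n-5$ and no further, with or without randomization.

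Section I describes the model. Section II gives an abstract algorithm with memory which can be built around a given descent procedure. It preserves the rate, and its additional constants do not depend on $n$. Section III obtains the upper bounds from two instances of this algorithm. Section IV proves the lower bounds, which hold for every $r>p/(n-1)$.

## I. An Abstract Model for Algorithms with a Given Rate.

Throughout, $n\ge2$ and $p\ge2$ are integers, $|\cdot|$ is the Euclidean norm, $B(x,\rho)$ is an open ball, and $T$ is the closed unit ball of $R^n$. We fix $r>p/(n-1)$ and set

$$d^*=n-p/r,\qquad m=\lceil d^*\rceil-1 .$$

Thus $1\le m<d^*\le m+1\le n$ and $d^*<n$. Hausdorff and topological dimension are denoted by $\dim_H$ and $\dim_T$.

**Definition 1.** The class $\mathcal F_p$ consists of all $f\in C^{p-1}(R^n)$ such that

(i) $D^{p-1}f$ is Lipschitz continuous with constant 1 in the operator norm;

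(ii) $\{f\le f(0)\}\subset T$ and $f(0)-\min f\le1$.

An *evaluation* at $x$ returns the Taylor polynomial $P_x$ of $f$ at $x$ of degree $p-1$. By Taylor's theorem,

$$|f(y)-P_x(y)|\le\tfrac12|y-x|^p,\qquad |\nabla f(y)-\nabla P_x(y)|\le|y-x|^{p-1}.\tag{1}$$

**Definition 2.** An *algorithm* consists of a random seed and a sequence of measurable rules. For $k=1,2,\dots$, it chooses a point $x_k$ from the seed and the first $k-1$ answers, and makes an evaluation at $x_k$. It then chooses an iterate $z_k$ from the seed and the first $k$ answers. It is *deterministic* if the seed is not used. The set of cluster points of $\{z_k\}$ is denoted by $\Lambda(f)$.

**Definition 3.** An algorithm has *rate $r$* if, for every $f$ in $\mathcal F_p$, the sequence $k^r\min_{i\le k}|\nabla f(z_i)|$ is bounded in probability.

This condition follows from the usual worst-case, almost sure or expected value bounds, even with constants depending on $f$. The lower bounds assume nothing more. The algorithms we construct satisfy $|\nabla f(z_k)|\le Ck^{-r}$ for all large $k$, uniformly in $f$ and in the seed.

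We shall need the regularized Taylor step of [8]. Let $A(x)$ be a minimizer of $P_x(y)+|y-x|^p$ over $y$. Here and below, ties are broken lexicographically. When $p=2$, $A(x)=x-\frac12\nabla f(x)$. Comparing with $y=x$, and using the optimality condition and (1), we find

$$f(A(x))\le f(x)-\tfrac12|A(x)-x|^p,\qquad |\nabla f(A(x))|\le(p+1)|A(x)-x|^{p-1}.\tag{2}$$

**Algorithm 1.** Let $x$, $\varepsilon>0$ and $\tau>0$ be given, and let $\lambda(\varepsilon)=(\varepsilon/(p+1))^{1/(p-1)}$.

*Step 0:* Set $y=x$ and evaluate at $y$.

*Step 1:* Set $y'=A(y)$ and evaluate at $y'$.

*Step 2:* If $|y'-y|\le\lambda(\varepsilon)$ or $f(y')<f(x)-\tau$, set $A^*(x,\varepsilon,\tau)=y'$ and stop. Otherwise set $y=y'$ and go to Step 1.

**Proposition 1.** Algorithm 1 makes at most $2+2\tau\lambda(\varepsilon)^{-p}$ evaluations, and its result $y$ satisfies $f(y)\le f(x)$. If $f(y)\ge f(x)-\tau$, then

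$$|\nabla f(y)|\le\varepsilon,\qquad |y-x|\le(2p+2)\tau/\varepsilon+\lambda(\varepsilon).$$

*Proof.* The steps other than the last are longer than $\lambda(\varepsilon)$, and together they decrease $f$ by at most $\tau$. By (2), such a step of length $l$ decreases $f$ by at least

$$l^p/2\ge l\varepsilon/(2p+2)\ge\lambda(\varepsilon)^p/2 .$$

This bounds their number and their total length. If $f(y)\ge f(x)-\tau$, the last step has length at most $\lambda(\varepsilon)$, and (2) bounds the gradient. ∎

**Hypothesis 1.** We have $r\le p-1$, and we are given a deterministic procedure $M$ and a constant $C_0$ with the following property. For $f$ in $\mathcal F_p$, $f(x)\le f(0)$ and $0<\varepsilon\le1$, it finds in at most $C_0\varepsilon^{-1/r}$ evaluations a point $y=M(x,\varepsilon)$ such that $f(y)\le f(x)$ and $|\nabla f(y)|\le\varepsilon$.

**Remark.** If $r\le(p-1)/p$, then $M(x,\varepsilon)=A^*(x,\varepsilon,1)$ satisfies Hypothesis 1, with $C_0$ depending only on $p$. This follows from Proposition 1 and part (ii) of Definition 1.

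## II. Truncation Methods with Memory.

The algorithm of this section remembers a chain of smaller and smaller balls. Each ball is a guess at a place where the limiting value of $f$ is attained. At each stage the guess is tested by sampling and by a truncated descent, and it is kept until a test fails. If the set of cluster points were large, every level of the chain would eventually hold a guess that never fails, and the set would be a single point.

Descent from the best point of a net is due to Vavasis [11], and nets on lower dimensional sets are used in [12], [13], [14]. Keeping a guess until it is refuted is Gold's identification by enumeration [15]. The arrangement in levels is borrowed from priority arguments [16].

**Definition 4.** A *system of probes* consists of closed balls $K_\nu=\bar B(c_\nu,\delta_\nu)$, $\nu=1,2,\dots$, and finite, possibly random, sets $Y_{\nu,i}$, $i\ge\nu$. With it we associate the numbers

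$$\varepsilon_i=2^{-i},\qquad s_{\nu,i}=\Big(\frac{\varepsilon_i\delta_\nu}{2p+2}\Big)^{1/p}.$$

**Hypothesis 2.**

(i) $|c_\nu|\le2$, $\;1/\nu\le\delta_\nu\le1$, and $\delta_\nu\to0$;

(ii) $Y_{\nu,i}$ contains $c_\nu$ and has at most $3(1+2\delta_\nu/s_{\nu,i})^{p/r}$ points.

**Algorithm 2.** Let $M$ and a system of probes be given.

*Step 0:* Set $w=0$, $i=1$, and $\nu_j=1$ for all $j\ge1$.

*Step 1:* Replace $w$ by $M(w,\varepsilon_i)$ and evaluate at $w$. Set $v=w$ and $j=1$.

*Step 2:* Set $\nu=\nu_j$. If $j>1$, set $\nu'=\nu_{j-1}$ and go to Step 6 unless

$$\delta_\nu\le\delta_{\nu'}/2,\qquad |c_\nu-c_{\nu'}|\le3\delta_{\nu'}+\delta_\nu.\tag{3}$$

*Step 3:* Set $s=s_{\nu,i}$ and evaluate at all points of $Y_{\nu,i}$. Find $(u,x)$ minimizing $P_u(x)$ subject to $u\in Y_{\nu,i}$, $x\in K_\nu$, $|x-u|\le s$. Set $y=A^*(x,\varepsilon_i,s^p)$. If $f(y)<f(w)$, set $w=y$.

*Step 4:* Go to Step 6 unless

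$$|\nabla f(y)|\le\varepsilon_i,\qquad |y-c_\nu|\le3\delta_\nu,\qquad f(y)\le f(w)+\varepsilon_i.\tag{4}$$

*Step 5:* Set $v=y$. If $j<i$, set $j=j+1$ and go to Step 2. Otherwise go to Step 7.

*Step 6:* Set $\nu_j=\nu_j+1$.

*Step 7:* Set $v_i=v$, set $i=i+1$ and go to Step 1.

We call $i$ the *stage* and $j$ the *level*. A level *succeeds* if it reaches Step 5. The iterate $z_k$ is the last $v_i$ available after $k$ evaluations, and is $0$ if there is none.

**Proposition 2.** Under Hypotheses 1 and 2, there are constants $C$ and $k_0$, depending only on $p$, $r$ and $C_0$, such that Algorithm 2 satisfies $|\nabla f(z_k)|\le Ck^{-r}$ for all $k\ge k_0$ and all $f$ in $\mathcal F_p$.

*Proof.* If level $j$ reaches Step 3, its radius $\delta$ is at most $2^{1-j}$, by (3). Write $\varepsilon=\varepsilon_i$. Then

$$(\delta/s)^{p/r}=\big((2p+2)\delta^{p-1}/\varepsilon\big)^{1/r},\qquad s^p\lambda(\varepsilon)^{-p}\le C\delta\varepsilon^{-1/(p-1)}\le C\delta\varepsilon^{-1/r}.$$

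We use Hypothesis 2 and Proposition 1, and sum over $j\le i$. Stage $i$ then takes at most $C(i+\varepsilon_i^{-1/r})$ evaluations. Hence the first $i+1$ stages take at most $C\varepsilon_i^{-1/r}$ evaluations. Since $|\nabla f(v_i)|\le\varepsilon_i$, the result follows. ∎

**Definition 5.** Let $S$ be a compact subset of $\{f\le t\}$. Probe $\nu$ *detects* $(S,t)$ if $K_\nu$ meets $S$ and

$$\operatorname{dist}\big(Y_{\nu,i},\,K_\nu\cap\{f\le t\}\big)\le s_{\nu,i}\quad\text{for all } i\ge\nu .$$

**Proposition 3.** Suppose that Hypotheses 1 and 2 hold, and consider any run of Algorithm 2 on a function $f$ in $\mathcal F_p$. Let $t$ be the limit of $f(w)$. Then $\Lambda=\Lambda(f)$ is a nonempty compact set, and $\Lambda\subset\{f\le t\}\subset T$. Moreover, either $\Lambda$ is a single point, or only finitely many probes detect $(\Lambda,t)$.

*Proof.* The value $f(w)$ never increases, so $t$ exists and $t\le f(0)$. The points $v_i$ are bounded, and $\limsup f(v_i)\le t$ by (4). This proves the first assertion.

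Suppose that levels $1,\dots,J$, and no others, succeed at stage $i$. Let their centers be $c^j$ and their radii $\delta^j$. By (3) and (4), for $j\le J$,

$$|v_i-c^j|\le\sum_{l=j}^{J-1}(3\delta^l+\delta^{l+1})+3\delta^J\le7\delta^j.\tag{5}$$

If every counter $\nu_j$ is eventually constant, then each level succeeds at all large stages. By (5), $\Lambda$ then lies in a ball of radius $7\cdot2^{1-j}$ for every $j$, and is a single point.

Otherwise, let $j$ be the least level whose counter tends to infinity. At all large stages, the levels preceding $j$ succeed with fixed probes and level $j$ is examined. If $j>1$, let $c'$ and $\delta'$ be the final center and radius of level $j-1$. We claim that

$$\Lambda\subset\bar B(c',3\delta').\tag{6}$$

If level $j$ fails at a large stage $i$, then $v_i$ comes from level $j-1$, and $|v_i-c'|\le3\delta'$. If it succeeds with probe $\nu$, then $|v_i-c'|\le3\delta'+8\delta_\nu$ by (3) and (5). Since $\delta_\nu\to0$ as the counter grows, (6) follows.

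Now let $\nu$ be large, and suppose that probe $\nu$ detects $(\Lambda,t)$. The counter $\nu_j$ passes from $\nu$ to $\nu+1$ at some stage $i$. A counter grows by at most one per stage, so $i\ge\nu$. We show that level $j$ succeeds at this stage, which is a contradiction.

If $j>1$, condition (3) holds, because $\delta_\nu$ is small, $K_\nu$ meets $\Lambda$, and (6) holds. By Definition 5, the problem in Step 3 has a feasible pair $(u^\circ,x^\circ)$ with $f(x^\circ)\le t$. Therefore, by (1),

$$f(x)\le P_u(x)+s^p/2\le P_{u^\circ}(x^\circ)+s^p/2\le t+s^p .$$

At the end of Step 3 we have $f(y)\ge f(w)\ge t\ge f(x)-s^p$. Proposition 1 gives $|\nabla f(y)|\le\varepsilon_i$ and $|y-x|\le\delta_\nu+\lambda(\varepsilon_i)$. As $i\ge\nu$ is large, $\lambda(\varepsilon_i)\le1/i\le\delta_\nu$, and so $|y-c_\nu|\le3\delta_\nu$. Finally, $f(y)\le t+s^p\le f(w)+\varepsilon_i$. Thus (4) holds. ∎

## III. Applications.

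By Proposition 3, it remains to choose probes which detect every large set infinitely often. Both applications use the same balls.

For $l=1,2,\dots$, let *block $l$* be a list of all pairs $(c,I)$ such that $c\in(n\cdot l!)^{-1}Z^n$, $|c|\le2$, and $I$ is a subset of $\{1,\dots,n\}$ with $m+1$ elements. Write the blocks one after another. Let $(c_\nu,I_\nu)$ be the $\nu$-th pair, and put $\delta_\nu=1/l$ if it belongs to block $l$. Part (i) of Hypothesis 2 holds, and the balls of each block cover $T$.

### III-1. Deterministic Probes and Topological Dimension.

**Theorem 1.** Under Hypothesis 1, there is a deterministic algorithm which satisfies the bound of Proposition 2 and has $\dim_T\Lambda(f)\le m$ for every $f$ in $\mathcal F_p$.

*Proof.* Let $E_\nu$ be the set of points of $K_\nu$ which agree with $c_\nu$ in the coordinates belonging to $I_\nu$. It is a disc of dimension $n-m-1\le p/r$. Let $Y_{\nu,i}$ be a maximal $s_{\nu,i}$-separated subset of $E_\nu$ containing $c_\nu$. A comparison of volumes shows that it has at most $(1+2\delta_\nu/s_{\nu,i})^{n-m-1}$ points. Hence Hypothesis 2 holds. We apply Algorithm 2 with these probes.

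The set of points of $R^n$ with at most $m$ rational coordinates has topological dimension at most $m$ (see [17]). Thus, if $\dim_T\Lambda>m$, some point $x$ of $\Lambda$ has $m+1$ rational coordinates. For all large $l$ these are multiples of $(n\cdot l!)^{-1}$. Rounding the remaining coordinates, we obtain a probe $\nu$ in block $l$ with $x\in E_\nu$.

By maximality, $\operatorname{dist}(x,Y_{\nu,i})\le s_{\nu,i}$ for every $i\ge\nu$. So infinitely many probes detect $(\Lambda,t)$, contrary to Proposition 3. ∎

### III-2. Random Probes and Hausdorff Dimension.

**Theorem 2.** Under Hypothesis 1, there is a randomized algorithm which satisfies the bound of Proposition 2 and, for every $f$ in $\mathcal F_p$, has $\dim_H\Lambda(f)\le d^*$ with probability one.

*Proof.* For $i\ge\nu$ write $s=s_{\nu,i}$ and $N=\lceil(\delta_\nu/s)^{p/r}\rceil$. Let $Y_{\nu,i}$ consist of $c_\nu$ and $N$ independent points uniformly distributed in $B(c_\nu,2\delta_\nu)$. Hypothesis 2 holds, and we apply Algorithm 2.

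Fix $f$. Since $\Lambda$ and $t$ depend on the samples, we first obtain an event which serves for all $t$. Put

$$V(u)=\min\{f(x): x\in K_\nu,\ |x-u|\le s\},$$

with $V(u)=\infty$ if the set is empty. Let $q_{\nu,i}(t)$ be the probability that $V(u)\le t$ for a uniform point $u$ of $B(c_\nu,2\delta_\nu)$.

If there are real numbers $t$ with $Nq_{\nu,i}(t)\ge i$, there is a least one, by right continuity. The probability that $V$ exceeds this least number at all $N$ samples is at most $e^{-i}$. Since $\sum_i ie^{-i}<\infty$, the Borel–Cantelli lemma shows that, with probability one, for all large $i$, all $\nu\le i$ and all real $t$,

$$Nq_{\nu,i}(t)\ge i\quad\Longrightarrow\quad\operatorname{dist}\big(Y_{\nu,i},K_\nu\cap\{f\le t\}\big)\le s.\tag{7}$$

Consider a run for which this holds, let $t$ be as in Proposition 3, and suppose that $\dim_H\Lambda>d>d^*$. Let $H(E)$ be the infimum of $\sum(\operatorname{diam}E_l)^d$ over countable covers $\{E_l\}$ of $E$. Then $H$ is subadditive and $H(\Lambda)>0$. Each block covers $\Lambda$, and $\sum\nu^{-2}$ converges. Hence every sufficiently late block contains an index $\nu$ with

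$$H(\Lambda\cap K_\nu)\ge\nu^{-2}.$$

Take such a $\nu$, large, and any $i\ge\nu$. Then $s\le2^{-i/p}\le1/i\le\delta_\nu$. Choose a maximal subset of $\Lambda\cap K_\nu$ with mutual distances greater than $2s$. It has at least $i^{-2}(4s)^{-d}$ points. The balls of radius $s$ about these points are disjoint, they lie in $B(c_\nu,2\delta_\nu)$, and $V\le t$ on them. Therefore $q_{\nu,i}(t)\ge8^{-n}i^{-2}s^{n-d}$, and

$$Nq_{\nu,i}(t)\ge8^{-n}i^{-2-p/r}s^{d^*-d}\ge8^{-n}i^{-2-p/r}2^{i(d-d^*)/p}\ge i .$$

By (7), infinitely many probes detect $(\Lambda,t)$, contrary to Proposition 3. ∎

## IV. Lower Bounds for Arbitrary Algorithms.

We now fix an algorithm and construct a function against it, in the tradition of the resisting oracles of [18]. At each stage the function has a flat floor. We tilt the floor, with slope $\varepsilon$, towards a chosen target, and then restore flatness along cones which the algorithm is unlikely to visit. To keep its rate, the algorithm must go to the target.

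A slope $\varepsilon$ can be removed in a cone of width about $h=\varepsilon^{1/p}$. The algorithm has only about $h^{-p/r}$ evaluations with which to find the cones. This is the origin of the codimension $p/r$.

In this section $B=B(0,1)$, "smooth" means $C^\infty$, and $\|g\|=\max_{0\le l\le p}\sup|D^lg|$. Fix a smooth function $\gamma$ with $\gamma=0$ on $[0,1]$, $\gamma'>0$ on $(1,\infty)$ and $\gamma'=1$ on $[2,\infty)$. Put $\Gamma(y)=\gamma(|y|)$.

### IV-1. One Stage of the Construction.

**Definition 6.** A *basin* is a pair $(g,\Phi)$, where $g$ is a smooth function and $\Phi$ is a smooth diffeomorphism of $R^n$, such that

(i) the *floor* $S=\Phi(\bar B)$ lies in the interior of $T$;

(ii) $\nabla g\ne0$ outside $S$, and $|\nabla g|$ is bounded away from zero outside $T$;

(iii) near $\bar B$, the function $g\circ\Phi$ is a constant plus a positive multiple of $\Gamma$.

**Definition 7.** A smooth diffeomorphism $\Psi$ of $R^n$ is *starlike about $b$* if $b\in\Psi(B)$ and $\langle\nabla(\Gamma\circ\Psi^{-1})(y),y-b\rangle>0$ for all $y\notin\Psi(\bar B)$.

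An invertible affine map $\Psi$ is starlike about every point of $\Psi(B)$, because $\langle y,y-b\rangle>0$ whenever $|y|>1>|b|$.

**Proposition 4.** Let $\Omega$ be bounded, open and star-shaped about $b$, and let $E\subset\Omega$ be compact. There is a $\Psi$, starlike about $b$, with $E\subset\Psi(B)$ and $\Psi(\bar B)\subset\Omega$.

*Proof.* For a unit vector $\theta$, put

$$\varrho_-(\theta)=\max\{t\ge0:b+t\theta\in E\cup\{b\}\},\qquad \varrho_+(\theta)=\sup\{t:b+t\theta\in\Omega\}.$$

The first function is upper semicontinuous, the second is lower semicontinuous, and $\varrho_-<\varrho_+$. A partition of unity gives a smooth $\varrho$ strictly between them.

Let $\varrho_0=\min\varrho>0$. Let $\omega$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ on $[1/2,\infty)$. Define

$$\Psi(t\theta)=b+t\big[\varrho_0+\omega(t)(\varrho(\theta)-\varrho_0)\big]\theta .$$

This map is affine near $0$ and has radial derivative at least $\varrho_0$, so it is a diffeomorphism. It carries $B$ onto $\{b+t\theta:0\le t<\varrho(\theta)\}$. Outside this set $|\Psi^{-1}(b+t\theta)|=t/\varrho(\theta)$, so $\Psi$ is starlike about $b$. ∎

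For a large integer $k$, put

$$\varepsilon=k^{-r}\log k,\qquad h=(\varepsilon\log k)^{1/p}.$$

As $k\to\infty$,

$$\varepsilon h^{-p}\to0,\qquad (k\log k)\,h^{n-d}=(\log k)^{1+2/r}h^{d^*-d}\to0\quad\text{for every } d<d^*.\tag{8}$$

If $\Theta$ is a set of unit vectors, $\Theta^t$ denotes the set of unit vectors at distance less than $t$ from $\Theta$. We write $\operatorname{cone}_b\Theta=\{b+t\theta:t>0,\ \theta\in\Theta\}$.

**Proposition 5.** Let $(g,\Phi)$ be a basin with floor $S$. Let $O$ be open, with $S\subset O\subset T$, let $U$ be an open set meeting the interior of $S$, and let $\eta>0$.

For every sufficiently large $k$ there are a point $b\in B\cap\Phi^{-1}(U)$, a number $\rho>0$, and a measure $\sigma$ of mass at most $2k$ on the unit sphere, with the following property. Suppose that $\Theta$ is a nonempty closed set of unit vectors, that $\Psi$ is starlike about $b$, and that

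$$\sigma(\Theta^{3h})\le\eta,\qquad\Psi(\bar B)\subset\Omega:=B\cap\big(B(b,\rho)\cup\operatorname{cone}_b\Theta^h\big).\tag{9}$$

Then there are a basin $(g',\Phi\circ\Psi)$ and an open set $O'\subset O$ containing its floor such that

(i) $g'-g$ is supported in $O$ and $\|g'-g\|\le\eta$;

(ii) if $f$ is of class $C^p$, and $f-g'$ vanishes outside $O'$ together with its derivatives up to order $p$, then the run on $f$ has, with probability at least $1-2\eta$,

$$z_i\in U\quad\text{or}\quad|\nabla f(z_i)|\ge k^{-r}/\eta,\qquad\text{for every } i\le k .$$

If the algorithm is deterministic, $\sigma$ is carried by at most $2k$ points.

*Proof.* Put $G=g\circ\Phi$. Choose $1<R_1<R$ so that $\Phi(\bar B(0,R))\subset O$ and the representation in Definition 6 (iii) holds near $\bar B(0,R)$. We use two smooth cutoff functions with values in $[0,1]$. The function $\kappa$ equals 1 on $\bar B(0,R_1)$ and is supported in $B(0,R)$. The function $\chi$ is a nonincreasing function of $|y|$, equals 1 on $\bar B$, and is supported in $B(0,R_1)$.

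Choose $a_0$ and $\rho_0$ with $B(a_0,3\rho_0)\subset B\cap\Phi^{-1}(U)$. Below, the positive constants $c,C$ do not depend on $k$, $\Theta$ or $\Psi$.

We call $\Phi^{-1}(x_1),\Phi^{-1}(z_1),\Phi^{-1}(x_2),\Phi^{-1}(z_2),\dots$ the *visited points*. Each is determined by the seed and by the answers at earlier visited points. By the run for a function $F$ we mean the run on $(G+\kappa F)\circ\Phi^{-1}$.

*(a) Tilting the floor and hiding its lowest part.* Put $\psi_0(y)=\gamma(|y-a_0|/\rho_0)$ and $F_0=\varepsilon\psi_0$. For $i=1,\dots,2k$ we construct $a_i$, $\rho_i$ and $F_i$. Writing $B_i=B(a_i,\rho_i)$ and $N_i=B(a_i,3\rho_i)$, we maintain

$$\Pr\{\text{one of the first } i \text{ visited points for } F_i \text{ lies in } N_i\}\le i\eta/(2k).\tag{10}$$

This is trivial for $i=0$. Given $F_{i-1}$, consider the law of its $i$-th visited point. Choose $a_i\in B(a_{i-1},\rho_{i-1}/2)$ which is not an atom of this law. Choose $0<\rho_i\le\rho_{i-1}/6$ so small that the law gives $N_i$ mass at most $\eta/(2k)$. Then $N_i\subset B_{i-1}$.

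Let $\psi_i$ be a smooth function of $|y-a_i|$ which equals $-1$ up to radius $\rho_i$, has positive radial derivative between radii $\rho_i$ and $2\rho_{i-1}$, and vanishes from there on. Its support lies in $N_{i-1}$. Put

$$F_i=F_{i-1}+t_i\psi_i,\qquad t_i=2^{-i}\varepsilon\rho_i^p/(1+\|\psi_i\|).$$

If the first $i-1$ visited points for $F_{i-1}$ avoid $N_{i-1}$, then the first $i$ visited points for $F_{i-1}$ and for $F_i$ coincide. This proves (10).

Set $F=F_{2k}$, $b=a_{2k}$, $\rho=\rho_{2k}$, $\tilde G=G+\kappa F$ and $\tilde g=\tilde G\circ\Phi^{-1}$. For a Borel set $E$ of unit vectors, let $\sigma(E)$ be the expected number of the first $2k$ visited points for $F$ which lie in $\operatorname{cone}_bE$. The assertions about the mass and the carrier of $\sigma$ are clear.

We have $\|\kappa F\|\le C\varepsilon$. Hence, for large $k$, $|\nabla\tilde G|\ge c$ on $R_1\le|y|\le R$. On $B(0,R_1)\setminus N_0$ we have $\nabla\tilde G=\nabla G+\varepsilon\nabla\psi_0$ and $\langle\nabla G,y-a_0\rangle\ge0$, so that $|\nabla\tilde G|\ge\varepsilon/\rho_0$. With Definition 6 (ii), this gives, for large $k$,

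$$|\nabla\tilde g|\ge c\varepsilon\ge k^{-r}/\eta\quad\text{outside } U.\tag{11}$$

Write $\partial u=\langle\nabla u,y-b\rangle$. Since $|b-a_i|\le2\rho_i/3$ for every $i$, we have $\partial\psi_i\ge0$, with strict inequality wherever $\nabla\psi_i\ne0$. If $y\notin\bar B(b,\rho)$, let $i$ be the least index with $y\notin\bar B_i$. Either $i=0$, or $\rho_i<|y-a_i|<2\rho_{i-1}$. In both cases $\nabla\psi_i(y)\neq0$. Thus

$$F=F(b)\ \text{ on }\bar B(b,\rho),\qquad\partial F>0\ \text{ outside }\bar B(b,\rho).\tag{12}$$

In particular, $F\ge F(b)$.

*(b) Flattening along the cones.* Let $\Theta$ and $\Psi$ satisfy (9). Mollify, at radius $h/2$, the indicator of the $2h$-neighborhood of $\Theta$ in $R^n$, and evaluate the result at $(y-b)/|y-b|$. This gives a smooth function $\varphi$ on $R^n\setminus\{b\}$, with values in $[0,1]$. It equals 1 on $\operatorname{cone}_b\Theta^h$, and its support in $R^n\setminus\{b\}$ lies in $\operatorname{cone}_b\Theta^{3h}$. Moreover $\partial\varphi=0$, and $|D^l\varphi(y)|\le C(h|y-b|)^{-l}$ for $l\le p$. Define

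$$\hat G=\tilde G-\chi\varphi\,(F-F(b)).$$

This function is smooth, by (12). Each $\psi_i-\psi_i(b)$ vanishes on $B(b,\rho_i/3)$. Leibniz's rule and the choice of $t_i$ therefore give

$$\|\hat G-\tilde G\|\le C\varepsilon h^{-p}+C\sum_{i\ge1}t_i(h\rho_i)^{-p}(1+\|\psi_i\|)\le C\varepsilon h^{-p}.\tag{13}$$

The function $\hat G$ is constant on the compact set

$$Z=\bar B(b,\rho)\cup\{y\in\bar B\setminus\{b\}:\varphi(y)=1\},$$

which contains $\Omega$. On $B(0,R_1)\setminus\{b\}$,

$$\partial\hat G=\partial G+(1-\chi\varphi)\,\partial F+\varphi\,(F-F(b))\,(-\partial\chi).$$

All three terms are nonnegative. The first is positive when $|y|>1$, and the second is positive on $\bar B\setminus Z$. Outside the support of $\chi$ we have $\hat G=\tilde G$. Hence $\hat G$ has no stationary point outside $Z$.

*(c) Restoring the form of a basin.* The open set

$$W=B(0,R_1)\cap\big(N_{2k}\cup\operatorname{cone}_b\Theta^{3h}\big)$$

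contains $Z$ and the support of $\hat G-\tilde G$. Let $\kappa'$ be smooth, supported in $W$, and equal to 1 on an open set $W_1\supset Z$. For a small $t'>0$, put

$$G'=\hat G+t'\kappa'\,(\Gamma\circ\Psi^{-1}),\qquad g'=G'\circ\Phi^{-1},\qquad O'=\Phi(W).$$

On $W_1\setminus\Psi(\bar B)$ we have $\partial G'>0$, because $\Psi$ is starlike. On the compact set $\operatorname{supp}\kappa'\setminus W_1$ we have $\nabla\hat G\ne0$, and hence $\nabla G'\ne0$ if $t'$ is small. Outside $\operatorname{supp}\kappa'$, $G'=\hat G$. On the open set $\Omega$, which contains $\Psi(\bar B)$, $G'$ is a constant plus $t'\,\Gamma\circ\Psi^{-1}$. Thus $(g',\Phi\circ\Psi)$ is a basin.

Composition with $\Phi^{-1}$ increases the norm of a function supported in $\bar B(0,R)$ by at most a fixed factor. So (i) follows from (8) and (13), on taking first $k$ large and then $t'$ small.

By (9) and (10), with probability at least $1-2\eta$ the first $2k$ visited points in the run on $\tilde g$ avoid $W$. A function $f$ as in (ii) has the same Taylor polynomials as $\tilde g$ outside $O'$. On this event the runs on $f$ and $\tilde g$ therefore agree up to $z_k$, and $\nabla f(z_i)=\nabla\tilde g(z_i)$ for $i\le k$. Now (11) gives (ii). ∎

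### IV-2. Large Sets of Cluster Points.

**Theorem 3.** Let an algorithm have rate $r>p/(n-1)$. For each of the three properties below there is a function $f\in\mathcal F_p$ of class $C^p$ whose set $S$ of stationary points has that property. In each case $S$ is compact and connected, all its points are global minimizers, and $S\subset\Lambda(f)$ with probability one.

(a) If the algorithm is deterministic and $0<\alpha<1$ is given: $\operatorname{vol}S\ge\alpha\operatorname{vol}T$.

(b) $\dim_HS\ge d^*$.

(c) $S$ is a flat $m$-dimensional disc of radius at least $1/2$.

*Proof.* We first give the part common to the three cases.

Take $3/4<R_0<1$. Put $\Phi_1(y)=R_0y$ and $g_1(x)=t_0\Gamma(x/R_0)$, with $t_0>0$ so small that $|D^pg_1|\le1/2$. Let $\beta>0$ be the value of $g_1$ on the boundary of $T$, and let $O_1$ be the interior of $T$. Choose $\eta_j>0$ with $\sum\eta_j\le\min\{\beta/3,1/4\}$. Let $U_1,U_2,\dots$ list the open balls with rational center and radius, each infinitely often.

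At stage $j$ we have a basin $(g_j,\Phi_j)$ with floor $S_j\subset O_j$. We shrink $O_j$ so that it lies within distance $\eta_j$ of $S_j$. We then apply Proposition 5 with $\eta=\eta_j$ and a large $k=k_j$, obtaining $(g_{j+1},\Phi_{j+1})$ and $O_{j+1}$. The choices of $U$, $\Theta$ and $\Psi$ are specified below. In every case $S_{j+1}$ lies in the interior of $S_j$. With $S=\bigcap S_j$, the choices will ensure the following.

(∗) For every rational ball $U^*$ meeting $S$, there are infinitely many stages at which $U\subset U^*$.

The series $\sum(g_{j+1}-g_j)$ converges in the norm $\|\cdot\|$. Let $f=\lim g_j$. Then $|D^pf|\le1$ and $f(0)-\inf f\le1/2$. Also $f(0)\le\beta/3$, while $f=g_1>\beta$ outside $T$. Thus $f\in\mathcal F_p$.

Each $g_j$ is constant on $S$ and has zero gradient there, so the same holds for $f$. If $x\notin S$, then for large $j$ a neighborhood of $x$ misses $O_j$, and so $\nabla f(x)=\nabla g_j(x)\ne0$. Since $f$ attains its minimum, $S$ is both the set of stationary points and the set of global minimizers. It is a decreasing intersection of compact connected sets, and so it is compact and connected.

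Let $U^*$ be a rational ball meeting $S$. The function $f$ satisfies the condition of Proposition 5 (ii) at every stage. At the stages given by (∗),

$$\Pr\{\text{no iterate lies in }U^*\}\le2\eta_j+\Pr\Big\{k_j^r\min_{i\le k_j}|\nabla f(z_i)|\ge1/\eta_j\Big\}.$$

The right side tends to zero, by Definition 3. Hence, with probability one, $S$ lies in the closure of the set of iterates. In each of the three cases $S$ has more than one point, and being connected it has no isolated point. Every neighborhood of a point of $S$ therefore contains infinitely many iterates, and $S\subset\Lambda(f)$.

It remains to make the choices. We write $\Phi=\Phi_j$. Constants $C$ may depend on $j$, but not on $k$. In cases (a) and (b) we take $U=U_j$ if this ball meets the interior of $S_j$, and $U=R^n$ otherwise. This gives (∗).

*Case (a).* Let $\Theta$ be the set of unit vectors at distance at least $3h$ from all atoms of $\sigma$. Then $\sigma(\Theta^{3h})=0$. The complement of $\Theta$ in the sphere has measure at most $Ckh^{n-1}$, which tends to zero by (8), because $d^*>1$.

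For small $\tau>0$, the set

$$E=\bar B(0,1-\tau)\cap(\{b\}\cup\operatorname{cone}_b\Theta)$$

is a compact subset of $\Omega$. Choose $\Psi$ by Proposition 4. Then

$$\operatorname{vol}(S_j\setminus S_{j+1})\le C(\tau+kh^{n-1})\le\eta_j$$

for small $\tau$ and large $k$. Taking $R_0$ near 1 and $\sum\eta_j$ small, we obtain (a).

*Case (b).* For $0<d<n$, put

$$I_d(\mu)=\iint|x-y|^{-d}\,d\mu(x)\,d\mu(y).$$

We use two standard facts. First, $I_d^{1/2}$ is a norm on signed measures with bounded, compactly supported densities [19]. Second, a compact set carrying a nonzero finite positive measure with $I_d<\infty$ has Hausdorff dimension at least $d$ [20]. The measure will be obtained by random thinning, as in the theory of multiplicative cascades [21].

Fix $1<d_1<d_2<\cdots$ tending to $d^*$. We carry along positive measures $\mu_j$ with bounded density and compact support in the interior of $S_j$. We start with a probability measure $\mu_1$ and arrange that

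$$|\mu_{j+1}(T)-\mu_j(T)|\le\eta_j,\qquad I_{d_l}(\mu_{j+1}-\mu_j)^{1/2}\le\eta_j\quad(l\le j).\tag{14}$$

Partition the unit sphere into the Voronoi cells of a maximal $h/2$-separated set. The cells have diameter at most $h$, and each unit vector is within $3h$ of at most $C$ of them. Select each cell independently with probability $q=1/(k\log k)$, and let $\Theta$ be the closure of the union of the selected cells. For a cell $Q$, let $\mu^Q$ be the restriction of $\mu_j$ to $\Phi(\operatorname{cone}_bQ)$. Put

$$\mu_{j+1}=q^{-1}\sum_{Q\text{ selected}}\mu^Q .$$

The set $B\cap\operatorname{cone}_bQ$ lies in a tube of radius $2h$ about a line. If $x$ is in this tube and $1<d<n$, the integral of $|x-y|^{-d}$ over the tube is at most

$$Ch^{n-d}+Ch^{n-1}\int_h^\infty t^{-d}\,dt\le Ch^{n-d}.$$

The map $\Phi$ is bi-Lipschitz on $\bar B$, and $\mu_j$ has bounded density. Hence $\mu^Q(T)\le Ch^{n-1}$ and $I_d(\mu^Q)\le Ch^{n-d}\mu^Q(T)$. Since $\mu_j=\sum_Q\mu^Q$, independence gives

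$$\mathbb E\,|\mu_{j+1}(T)-\mu_j(T)|^2\le q^{-1}\sum_Q\mu^Q(T)^2\le Ch^{n-1}/q,$$

$$\mathbb E\,I_{d_l}(\mu_{j+1}-\mu_j)\le q^{-1}\sum_QI_{d_l}(\mu^Q)\le Ch^{n-d_l}/q\quad(l\le j).$$

These bounds tend to zero, by (8). Also $\mathbb E\,\sigma(\Theta^{3h})\le Ckq\to0$. By Markov's inequality, for large $k$ some selection satisfies both (14) and $\sigma(\Theta^{3h})\le\eta_j$. We fix it. It is nonempty, because $\mu_{j+1}(T)\ge3/4$. We choose $\Psi$ by Proposition 4, with $E=\Phi^{-1}(\operatorname{supp}\mu_{j+1})$, which is a compact subset of $\Omega$.

A subsequence of $\{\mu_j\}$ converges weakly to a measure $\mu$ on $S$ of mass at least $3/4$. For each $l$, the sequence $I_{d_l}(\mu_j)$ is bounded, by (14). Lower semicontinuity of the energy gives $I_{d_l}(\mu)<\infty$. Thus $\dim_HS\ge d_l$ for every $l$, which proves (b).

*Case (c).* We keep $\Phi_j$ affine. The floor $S_j$ will be an ellipsoid with $m$ equal semiaxes spanning an equatorial disc $\Delta_j$, and with its remaining semiaxes equal to a number $w_j$. This holds for $j=1$.

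Choose a point $a$ in the relative interior of $\Delta_j$, and in $U_j$ if possible. Let $\Delta^\circ$ be a smaller concentric closed disc, with $a$ in its relative interior, whose radius differs from that of $\Delta_j$ by at most $\eta_j$. There are an open neighborhood $U$ of $a$ and a neighborhood $\mathcal N$ of the identity in the orthogonal group such that $x+Q(\Delta^\circ-a)$ lies in the interior of $S_j$ for all $x\in U$ and $Q\in\mathcal N$. We take $U\subset U_j$ when $a\in U_j$, and use this $U$ in Proposition 5.

Let $\Pi$ be the subspace parallel to $\Delta_j$, and let $L$ be the linear part of $\Phi$. For $Q\in\mathcal N$, let $\Theta_Q$ be the set of unit vectors in $L^{-1}Q\Pi$. If $\theta\in\Theta_Q^{3h}$, then $Q^{-1}L\theta/|L\theta|$ is within $Ch$ of $\Pi$. When $Q$ has Haar distribution conditioned on $\mathcal N$, this event has probability at most $Ch^{n-m}$. Hence

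$$\mathbb E\,\sigma(\Theta_Q^{3h})\le Ckh^{n-m},$$

which tends to zero by (8), because $m<d^*$. For large $k$ we fix $Q\in\mathcal N$ with $\sigma(\Theta_Q^{3h})\le\eta_j$, and put

$$\Theta=\Theta_Q,\qquad\Delta_{j+1}=\Phi(b)+Q(\Delta^\circ-a).$$

This disc lies in the open set $\Phi(\Omega)$ and contains $\Phi(b)$ in its relative interior. Let $S_{j+1}\subset\Phi(\Omega)$ be an ellipsoid with equatorial disc $\Delta_{j+1}$ and with $w_{j+1}\le\eta_j$. Let $\Psi$ be an affine map of $\bar B$ onto $\Phi^{-1}(S_{j+1})$. It is starlike about $b$, and (9) holds.

If a rational ball $U^*$ contains a point $x$ of $S$, then the orthogonal projection of $x$ on the plane of $\Delta_j$ lies in the relative interior of $\Delta_j$. It lies in $U^*$ for all large $j$, because $w_j\to0$. This gives (∗).

Finally, the discs $\Delta_j$ have radii at least $1/2$ and converge to $S$ in the Hausdorff metric. Hence $S$ is a disc as in (c). ∎

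Theorems 1, 2 and 3 together give the result announced in the Introduction.

**Corollary.** Suppose that $p/(n-1)<r\le(p-1)/p$, or more generally that $r>p/(n-1)$ and Hypothesis 1 holds. Among algorithms with rate $r$, consider the least bound on the dimension of $\Lambda(f)$ which holds with probability one for every $f$ in $\mathcal F_p$. This bound is attained, and it equals

(i) $n$, for Hausdorff dimension and deterministic algorithms;

(ii) $n-p/r$, for Hausdorff dimension and randomized algorithms;

(iii) $\lceil n-p/r\rceil-1$, for topological dimension and either kind of algorithm.

## V. CONCLUSION

In the range of rates considered, the set of cluster points in a general convergence theorem cannot be made small by careful design alone. Its least possible dimension is fixed by the number of variables, the smoothness of the function and the rate. Randomization lowers the Hausdorff dimension by exactly $p/r$ and has no effect on the topological dimension. One abstract algorithm with memory attains both optimal bounds, and only its sample sets change from one case to the other.

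The results have three limitations. Only evaluations are counted, and for $p>2$ our algorithms require exact minimization of polynomial models. The functions of Theorem 3 depend on the algorithm and need not be smoother than $C^p$. For $r>(p-1)/p$, the upper bounds assume that a descent procedure as in Hypothesis 1 is available. It would be of interest to find the corresponding dimensions when the memory of the algorithm is restricted.
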